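# Perturbed path following with recycled Newton directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Pola and Rebaï analyzed a predictor corrector algorithm for monotone linear complementarity problems of size $n$ in which each linearized complementarity equation may be violated by a quarter of the path parameter $\mu$, while the linear constraints are treated exactly. Starting in a large neighborhood of the central path, it divides $\mu$ by $2^L$ with $O(nL)$ Newton systems if the starting point is feasible, and with $O(n^{3/2}L)$ systems if that point dominates a solution.

We show that, with the same errors and starting points, $O(n^{2/3}L\log^3 n)$ systems suffice in both cases. Our algorithm uses a slightly wider neighborhood, and solves a new system only when no combination of stored directions is adequate. More generally, for $1\le m\le n^{1/3}$, storing $O(m\log^3n)$ directions gives the bound $O((n/m)L\log^3 n)$. Conversely, consider methods that stay in a large neighborhood and move in the span of the new direction and of $k$ stored ones. On some linear program, adversarial errors force them to solve $\Omega(n/(k+1))$ systems to halve $\mu$.

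**Key-words:** linear complementarity problems, interior point methods, perturbation, large neighborhoods, infeasible algorithms, subspace methods, lower bounds.

## 1. Introduction

The main expense of a path following algorithm lies in its Newton systems, which for large problems are solved only approximately. Bonnans, Pola and Rebaï [3] studied the predictor corrector method of Mizuno, Todd and Ye [16] when a term $\mu\eta$ is added to the linearized complementarity equation. If $\eta$ is small in the Euclidean norm, the bound $O(\sqrt nL)$ survives. Under the much weaker condition $\|\eta\|_\infty\le1/4$, their Theorem 2.2 gives $O(nL)$ iterations in the feasible case and $O(n^{3/2}L)$ in the infeasible case.

Later analyses of inexact directions include [7, 9, 15]. The closest is that of Gondzio [9], whose feasible long-step method allows errors of the same order and also takes $O(nL)$ iterations. We know of no better bound for such errors.

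In this model the solver answers only the standard centering and affine systems, and its error need not decrease near the central path. A solver with fixed relative accuracy on arbitrary right-hand sides would be stronger, since iterative refinement would make its error negligible in $O(\log n)$ rounds. The methods of [2, 5], which take about $\sqrt nL$ iterations in large neighborhoods, use other right-hand sides, and the recent method of [11] uses an explicit projection matrix. None of them applies here.

We keep the model of [3] and lower both exponents to $2/3$. The algorithm makes many short moves, but takes almost all of them from the span of directions already computed. We also prove that some storage is necessary: for the task of halving $\mu$, our trade-off between storage and Newton systems is optimal up to logarithms among methods of this kind.

Several ingredients come from earlier work. Searches in a subspace of interior point directions appear in [10, 14], and consulting stored answers before calling an oracle is the principle of the lazy methods of [4]. Smooth substitutes for the maximum norm are used in [5], as is the observation, going back to [12], that few coordinates change much over a short stretch of the path. Our determinant estimate is a variant of the elliptical potential argument [1]; Vladu [18] uses a related potential to count preconditioner updates. The form $\kappa$ below plays the role of the additional slack in artificial embeddings such as those of [13]. The lower bound uses a resisting oracle [17], and repeated constraints as in [6].

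Section 2 states the algorithm and the results. Section 3 contains the proofs.

**Conventions.** Products, quotients, inequalities and scalar functions of vectors are componentwise. The vector of ones is $\mathbf 1$, the norm $\|\cdot\|$ is Euclidean, and $\log$ is the natural logarithm. We assume $n\ge2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the neighborhood parameter $\nu$.

## 2. Main results

Given $Q,R\in\mathbb R^{n\times n}$ and $h\in\mathbb R^n$, we consider the problem
$$xs=0,\qquad Qx+Rs=h,\qquad x,s\ge0,\tag{LCP}$$
under the monotonicity assumption
$$Qu+Rv=0\ \Longrightarrow\ u^Tv\ge0.\tag{1}$$
Fix $z^0=(x^0,s^0,\mu_0)>0$ and put
$$g=(h-Qx^0-Rs^0)/\mu_0,\qquad \mathcal L=\{d=(u,v,\rho):\ Qu+Rv+\rho g=0\}.$$
A point $z=(x,s,\mu)$ lies in $z^0+\mathcal L$ exactly when $Qx+Rs=h-\mu g$. For $z>0$ we write $w=xs/\mu$ and $y=\log w$. Given $\nu\in(0,1/2]$, the large neighborhood and our working set are
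$$\mathcal N_\nu=\{z\in z^0+\mathcal L:\ z>0,\ \nu\mathbf 1\le w\le\nu^{-1}\mathbf 1\},\qquad \mathcal D=\{z\in\mathcal N_{\nu/2}:\ \mu\le2\mu_0\}.$$

For $\gamma\in[0,1]$, the perturbed Newton system of [3] is
$$su+xv=-xs+\gamma\mu\mathbf 1+\mu\eta,\qquad Qu+Rv=(1-\gamma)\mu g.\tag{2}$$
With $\rho=-(1-\gamma)\mu$, it defines a direction in $\mathcal L$. We denote this direction and its error by $d^c,\eta^c$ when $\gamma=1$, and by $d^a,\eta^a$ when $\gamma=0$.

Our hypotheses involve two parameters $1\le E\le\sqrt n\le\Gamma$. The main case is $E=\Gamma=\sqrt n$.

**(H1)** We have $z^0\in\mathcal N_\nu$ and $\|w^0-\mathbf 1\|\le E/\nu$. Either $g=0$, or $(x^0,s^0)\ge(x^*,s^*)$ for some solution $(x^*,s^*)$ of (LCP). In the latter case we say that $z^0$ dominates a solution.

**(H2)** At points of $\mathcal D$, the errors satisfy
$$\|\eta^c\|_\infty\le1/4,\qquad\|\eta^c\|\le E,\qquad\|\eta^a\|_\infty\le\Gamma/E,\qquad\|\eta^a\|\le\Gamma.$$
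They are otherwise arbitrary and may depend on the whole history.

We use the following constants, which are not optimized:
$$\omega=\frac2\nu,\quad b=\log\omega,\quad r=4\omega^2E,\quad D=8\omega^2r,\quad N=\frac{8D\Gamma}{E}=256\,\omega^4\Gamma,\quad\sigma=\frac1{\omega D}.$$
Let $\beta=1-(\log2)/b\in[1/2,1)$, and let $p\ge4$ be the least even integer such that
$$12\,\omega\,p\,r^2\beta^{p-3}\le1.\tag{3}$$
Then $E^2\le2^p$ and $p=O(\log 2E)$. Directions are measured in the local norm
$$\|d\|_z^2=\|u/x\|^2+\|v/s\|^2+N^2(\rho/\mu)^2.$$

We also need a linear form $\kappa$. If $g=0$, set $\kappa=0$. Otherwise compute one perturbed affine direction $d^0=(u^0,v^0,-\mu_0)$ at $z^0$, and set
$$\kappa(u,v,\rho)=\frac{u^Tv^0+v^Tu^0}{\mu_0}+\rho\,\frac{(u^0)^Tv^0}{\mu_0^2}.$$
With $\varphi(t)=(t/r)^2+(t/b)^p$, centrality and progress are measured by
$$\Phi(z)=\sum_{i=1}^n\varphi(y_i),\qquad G(z)=\log\mu+\frac{\omega}{N^2}\,\kappa(z).$$
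A direction $e\in\mathcal L$ is *admissible* at $z$ if
$$\|e\|_z\le5,\qquad G'(z)e\le-\frac1{8N},\qquad\Phi'(z)e\le\sigma\Big(\frac34-\Phi(z)\Big).\tag{4}$$
Finding an admissible direction in a given subspace, or deciding that there is none, is a least norm problem with two linear inequalities.

**Algorithm RPC** (recycling predictor corrector). Data: $z^0$, $\mu_\infty>0$, and a real number $m\in[1,E^{2/3}]$. Set
$$\theta:=\frac{\sigma}{5000p^2},\qquad T:=\Big\lceil\frac{m^2}{E\theta}\Big\rceil,\qquad z:=z^0.$$

REPEAT the following *cycle*: set $V:=\{0\}$, then perform these two steps $T$ times.

- *Renewal*, only if $V$ contains no direction admissible at $z$. Compute $d^c$ and $d^a$ at $z$. Choose $t\in\mathbb R$ so that $d:=(d^c+td^a)/D$ satisfies $G'(z)d=-1/(4N)$. Set $V:=V+\mathbb Rd$.
- *Move.* Choose an admissible $e\in V$ and set $z:=z+\theta e$. STOP if $\mu\le\mu_\infty$.

**Theorem 2.1.** *Assume (H1), (H2), and $L:=\log_2(\mu_0/\mu_\infty)\ge1$. Then Algorithm RPC is well defined, its iterates belong to $\mathcal D$, and the following hold.*

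*(i) (Newton systems) It stops after solving at most*
$$O\Big(\frac{\Gamma E}{m}\,L\log^3(2E)\Big)\tag{5}$$
*systems (2).*

*(ii) (Storage) At all times, $\dim V=O(m\log^3(2E))$.*

*(iii) (Other work) It makes $O(\Gamma EL\log^2(2E))$ moves, which do not use $Q$ or $R$. Counting a logarithm as one operation, their total cost is $O(nm^3\log^5(2E))$ times the bound (5).*

If $E=\sqrt n$, the Euclidean conditions in (H1) and (H2) follow from the other conditions. Taking $\Gamma=(1+\epsilon_a)\sqrt n$ and $m=n^{1/3}$ gives the announced bound.

**Corollary 2.2.** *Let $z^0\in\mathcal N_\nu$ be feasible or dominate a solution, and let $L\ge1$. If $\|\eta^c\|_\infty\le1/4$ and $\|\eta^a\|_\infty\le\epsilon_a$ on $\mathcal D$, then Algorithm RPC finds a point of $\mathcal N_{\nu/2}$ with $\mu\le\mu_\infty$ after solving*
$$O\big((1+\epsilon_a)\,n^{2/3}L\log^3n\big)$$
*systems (2).*

For $\|\eta^c\|_\infty\le1/4$, the numbers of systems compare as follows.

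| Starting point | $\epsilon_a$ | [3, Theorem 2.2] | Corollary 2.2 |
|---|---|---|---|
| feasible | $1/4$ | $O(nL)$ | $O(n^{2/3}L\log^3n)$ |
| dominating | $1/4$ | $O(n^{3/2}L)$ | $O(n^{2/3}L\log^3n)$ |
| dominating | $\sqrt n$ | $O(n^{3/2}L)$ | $O(n^{7/6}L\log^3n)$ |

The saving concerns Newton systems, not moves. By (iii), the moves add $O(n^2\log^5n)$ operations for each system counted in the bound, which is the cost of a dense matrix-vector product up to logarithms. The choice $E=m=1$ gives $O(\Gamma L)$ systems, and so includes the orders of complexity in [3, Theorem 2.1]. We do not revisit the asymptotic rates studied in [3].

We now turn to the lower bound. A *method with memory $k$ in $\mathcal N_\nu$* maintains a point $z\in\mathcal N_\nu$ and a subspace $V$, initially $z^0$ and $\{0\}$. At each iteration it:

1. chooses $\gamma\in[0,1]$ and receives a solution $d$ of (2) at $z$;
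2. moves to any point of $(z+V+\mathbb Rd)\cap\mathcal N_\nu$;
3. replaces $V$ by any subspace of $V+\mathbb Rd$ of dimension at most $k$.

Its choices may depend on the problem data and on the history. The algorithms of [3] have memory $0$. Algorithm RPC, with the moves between two renewals merged, has memory $O(m\log^3(2E))$ in $\mathcal N_{\nu/2}$.

**Theorem 2.3.** *For each $\nu\in(0,1/2]$ there is $c>0$ with the following property. Given $n$, an integer $k\ge0$ and $\epsilon\in(0,1]$, there is a linear program with $n$ variables, and a feasible starting point on its central path, for which every method with memory $k$ in $\mathcal N_\nu$ can be forced, by errors with $\|\eta\|_\infty\le\epsilon$, to solve at least $c\,\epsilon^2n/(k+1)$ systems in order to reach $\mu\le\mu_0/2$.*

Take $\epsilon=1/4$ and $L=1$. The factor $n$ in [3, Theorem 2.2(i)] then cannot be improved without memory. For $E=\Gamma=\sqrt n$ and every $m\le n^{1/3}$, the bound (5) is within a factor $O(\log^6n)$ of the best possible for the storage allowed in (ii).

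With unlimited memory, the choice $k=\lfloor\sqrt n\rfloor$ gives the lower bound $\Omega(\sqrt n)$, because $j$ iterations produce only $j$ directions. We leave open the best exponent in that case, which lies between $1/2$ and $2/3$.

## 3. Proof of main results

Hypotheses (H1) and (H2) are in force in Sections 3.1 and 3.2.

### 3.1. Preliminary results

At a point $z>0$, we have $y'(z)d=u/x+v/s-(\rho/\mu)\mathbf 1$. Put
$$|d|_i=|u_i/x_i|+|v_i/s_i|+|\rho/\mu|,\qquad\lambda=|\varphi'|+\varphi''.$$
The inequality $N^2\ge n$ and direct differentiation give
$$\sum_i|d|_i^2\le3\|d\|_z^2,\qquad|y_i'(z)d|\le|d|_i,\qquad|(\varphi\circ y_i)''(z)(d,e)|\le\lambda(y_i)\,|d|_i|e|_i.\tag{6}$$
Since $b\ge1$ and $4b+2\le16\omega^4$,
$$\lambda(t)\le E^{-2}+2p^2|t/b|^{p-2}\qquad\text{for }|t|\le2b.\tag{7}$$
Moreover,
$$\Phi(z)\le1\ \Longrightarrow\ \|y\|_\infty\le b,\quad\|y\|\le r,\quad\|\varphi'(y)\|\le2/r+p\le2p.\tag{8}$$
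In particular, a positive point of $z^0+\mathcal L$ with $\Phi\le1$ lies in $\mathcal N_{\nu/2}$.

By (H1), $\|y^0\|_\infty\le\beta b$ and $\|y^0\|\le E/\nu^2=r/16$. Hence (3) gives
$$\Phi(z^0)\le1/256+\beta^{p-2}r^2\le1.\tag{9}$$

The first lemma extends monotonicity to $\mathcal L$ and shows that $G$ is close to $\log\mu$.

**Lemma 3.1.** *(i) If $d\in\mathcal L$, then $u^Tv+\rho\,\kappa(d)\ge0$.*

*(ii) If $z\in\mathcal D$, then $|G(z)-\log\mu|\le1/100$.*

*Proof.* Both claims are immediate if $g=0$, so assume $g\ne0$.

**i.** The vector $d+(\rho/\mu_0)d^0$ lies in $\mathcal L$ and has last component zero. Apply (1) to it and expand.

**ii.** For triples $a=(a_x,a_s,a_\mu)$, define
$$B(a,a')=\frac{a_x^Ta_s'+a_s^Ta_x'}{\mu_0},\qquad q(a)=\tfrac12B(a,a),\qquad \|a\|_*^2=\Big\|\sqrt{w^0}\,\frac{a_x}{x^0}\Big\|^2+\Big\|\sqrt{w^0}\,\frac{a_s}{s^0}\Big\|^2.$$
Then $|B(a,a')|\le\|a\|_*\|a'\|_*$, and $q\ge0$ on $\mathcal L_0=\{d\in\mathcal L:\rho=0\}$. With $S=\omega\Gamma^2$, we have $\|z^0\|_*^2=2q(z^0)\le S$.

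Let $z^*=(x^*,s^*,0)$ and $\delta=d^0+z^0-z^*\in\mathcal L_0$. By (2),
$$\delta_x/x^0+\delta_s/s^0=\eta^a/w^0+(\mathbf 1-x^*/x^0-s^*/s^0),$$
and the last vector has entries in $[0,1]$. Since $q(\delta)\ge0$,
$$\|\delta\|_*\le\big\|\sqrt{w^0}\,(\delta_x/x^0+\delta_s/s^0)\big\|\le2\sqrt S,\qquad\text{and so}\qquad\|d^0\|_*\le3\sqrt S.$$

Put $\tau=\mu/\mu_0\in(0,2]$, $\bar z=z^*+\tau(z^0-z^*)$ and $e=z-\bar z\in\mathcal L_0$. We have $(\tau/2)z^0\le\bar z\le2z^0$. For each $i$, either $\bar x_i=\tau x_i^0$ or $\bar s_i=\tau s^0_i$, so $q(\bar z)\le2\tau q(z^0)\le\tau S$. Also $q(z)\le\tau S$. Therefore
$$0\le q(e)=q(z)+q(\bar z)-B(z,\bar z)\le2\tau S-\tfrac\tau2B(z,z^0).$$
This gives $B(z,z^0)\le4S$ and $q(e)\le4S$. From $q(e\pm\delta)\ge0$ we get $|B(e,\delta)|\le q(e)+q(\delta)\le6S$. Consequently
$$|B(z,d^0)|\le|B(\bar z,\delta)|+|B(e,\delta)|+B(z,z^0-z^*)\le4S+6S+4S.$$
Thus $|\kappa(z)|=|B(z,d^0)+\tau q(d^0)|\le23S$, and $23\omega S/N^2\le1/100$. □

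The next estimate lets us treat the feasible and infeasible cases together.

**Lemma 3.2.** *If $z\in\mathcal N_{\nu/2}$ and $d\in\mathcal L$, then*
$$\|d\|_z\le2\omega\|y'(z)d\|+2N|G'(z)d|.$$

*Proof.* Put $\hat u=u/x$, $\hat v=v/s$ and $\alpha=-\rho/\mu$. By Lemma 3.1(i) and $\omega^{-1}\le w_i\le\omega$,
$$2\alpha\,\kappa(d)\le2\sum_iw_i\hat u_i\hat v_i\le\omega\|\hat u+\hat v\|^2-\omega^{-1}\big(\|\hat u\|^2+\|\hat v\|^2\big).$$
Now $\hat u+\hat v=y'(z)d-\alpha\mathbf 1$ and $2\omega^2n\le N^2$. Hence
$$\|d\|_z^2\le2\omega^2\|y'(z)d\|^2+2N^2\alpha^2-2\omega\alpha\,\kappa(d)=2\omega^2\|y'(z)d\|^2-2N^2\alpha\,G'(z)d.$$
Use $N|\alpha|\le\|d\|_z$ and solve the resulting quadratic inequality. □

### 3.2. The recycling algorithm

#### 3.2.1. Polynomial convergence

*Renewal.* A new direction satisfies each condition in (4) with a margin.

**Lemma 3.3.** *Let $z\in\mathcal D$ and $\Phi(z)\le1$. Then the renewal is well defined, and its direction satisfies*
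$$\|d\|_z\le1,\qquad G'(z)d=-\frac1{4N},\qquad\Phi'(z)d\le\sigma\Big(\frac12-\Phi(z)\Big).\tag{10}$$

*Proof.* System (2) gives
$$y'(z)d^c=(\mathbf 1-w+\eta^c)/w,\qquad y'(z)d^a=\eta^a/w.$$
By Lemma 3.2, $N\le\|d^a\|_z\le2\omega^2\Gamma+2N|G'(z)d^a|$. So $G'(z)d^a\neq0$, and $t$ exists.

Let $\tilde d=d^c+td^a$, and note that $N|t|\le\|\tilde d\|_z$. Since $|1/w_i-1|\le\omega|y_i|$, Lemma 3.2 and (8) give
$$\|\tilde d\|_z\le2\omega^2(r+E+|t|\Gamma)+\frac D2\le\frac{7D}8+\frac{\|\tilde d\|_z}8.$$
Thus $\|\tilde d\|_z\le D$ and $|t|\le D/N=E/(8\Gamma)$. The combined error $\eta=\eta^c+t\eta^a$ therefore satisfies $\|\eta\|_\infty\le3/8$ and $\|\eta\|\le2E$.

Let a dot denote differentiation along $\tilde d$, so that $\dot y=(\mathbf 1-w+\eta)/w$. As $y_i(1/w_i-1)\le-y_i^2/\omega$,
$$2y^T\dot y\le-\frac2\omega\|y\|^2+4\omega E\|y\|\le\frac1\omega\Big(\frac{r^2}4-\|y\|^2\Big).\tag{11}$$

Next consider $\psi_i=(y_i/b)^p$. If $|y_i|\ge\log2$, then $|1-w_i|\ge1/2$, so $|\eta_i|\le\frac34|1-w_i|$. It follows that $\dot y_i/y_i\le-1/(4\omega)$ and $\dot\psi_i\le-\psi_i/\omega$. If $|y_i|<\log2$, then $|\dot y_i|\le2$ and $|y_i/b|\le1/2\le\beta$, so
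$$\dot\psi_i+\psi_i/\omega\le3p|y_i/b|^{p-1}\le3p\beta^{p-3}y_i^2.$$
By (3) and (8), $\sum_i\dot\psi_i\le(1/4-\sum_i\psi_i)/\omega$. Adding (11) divided by $r^2$ gives $\Phi'(z)\tilde d\le(1/2-\Phi(z))/\omega$. Division by $D$ completes the proof. □

*Move.* Any admissible direction preserves centrality and makes progress.

**Lemma 3.4.** *Suppose that $z\in\mathcal D$, $\Phi(z)\le1$ and $G(z)\le G(z^0)$. Let $e$ be admissible at $z$, and let $0\le\xi\le\theta$. Then $z+\xi e$ has the same three properties, and*
$$\|e\|_{z+\xi e}\le10,\qquad G(z+\xi e)\le G(z)-\frac{\xi}{8N}.$$

*Proof.* The relative change in each coordinate is at most $5\theta\le1/2$. This proves positivity and the norm bound. The bound on $G$ follows from its concavity.

By (6), each $y_i$ changes by at most $18\theta\le b/p$. So $|y_i/b|^{p-2}\le3$ on the segment, and (7) gives $\lambda(y_i)\le7p^2$. By (6) again, $|\Phi''(e,e)|\le2100p^2$ there. Taylor's formula yields
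$$\Phi(z+\xi e)\le(1-\xi\sigma)\Phi(z)+\tfrac34\xi\sigma+1050p^2\xi^2\le1.$$
Finally, Lemma 3.1(ii) and $G(z)\le G(z^0)$ imply $\mu\le\exp(1/50)\mu_0$. The new value of $\mu$ is thus at most $2\mu_0$. □

By (9) and induction, the algorithm is well defined, and its whole polygonal trajectory lies in $\mathcal D\cap\{\Phi\le1\}$.

#### 3.2.2. Number of renewals in a cycle

We show that during one cycle admissibility depends essentially on a small number of linear forms. The following lemma limits the number of directions that can be new with respect to these forms.

**Lemma 3.5.** *Let $k\ge1$, and let $a_1,\dots,a_k$ be vectors with $\|a_j\|^2\le2$. Let $f_1,\dots,f_k$ be vectors whose $i$-th components are at most $K_i$ in absolute value. If $k\ge\sum_i\log_2(1+kK_i^2)$, then some pair $(a_j,f_j)$ is within distance $\sqrt6$ of the span of the preceding pairs.*

*Proof.* Let $A$ and $F$ have columns $a_j$ and $f_j$. The product of the $k$ squared distances is the Gram determinant $\det(A^TA+F^TF)$. This is at most
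$$\det(I+A^TA+F^TF)=\det(I+A^TA)\,\det\big(I+F(I+A^TA)^{-1}F^T\big)\le\det(I+A^TA)\,\det(I+FF^T).$$
By Hadamard's inequality, the last product is at most $3^k\prod_i(1+kK_i^2)\le6^k$. □

**Lemma 3.6.** *A cycle contains $O(mp^3)$ renewals.*

*Proof.* Parametrize the trajectory of the cycle as $z(\xi)$, $0\le\xi\le\ell$, each move taking time $\theta$. Then $\ell\le T\theta\le2m^2/E$, and $\|\dot z\|_{z(\xi)}\le10$ by Lemma 3.4.

*Step 1: few coordinates are exceptional.* Let $o_i=\int_0^\ell|\dot z|_i\,d\xi$. Each of $\log x_i$, $\log s_i$ and $y_i$ varies by at most $o_i$ during the cycle, and $\log\mu$ varies by at most $10\ell/N\le\log2$. By Minkowski's inequality, (6), and $m^{3/2}\le E$,
$$\|o\|\le18\ell\le36\sqrt m.$$
Define
$$H=\{i:\ o_i>1/p\ \text{ or }\ (y_i(z(0))/b)^p>1/m\}.$$
As $\Phi(z(0))\le1$, we obtain
$$|H|=O(mp^2),\qquad\sum_{i\in H}o_i\le\sqrt{|H|}\,\|o\|=O(mp).\tag{12}$$

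Let $i\notin H$. Then $x_i^2$ and $s_i^2$ vary by a factor of at most $\exp(2/p)\le2$. Since $m^{2/p}\le2$, we have $|y_i/b|\le m^{-1/p}(1+2/p)$ throughout the cycle. Hence $|y_i/b|^{p-2}\le15/m$, and (7) gives
$$\lambda(y_i)\le31p^2/m\qquad(i\notin H).\tag{13}$$
Write $\Phi_0=\sum_{i\notin H}\varphi(y_i)$.

*Step 2: the linear forms.* Put
$$W=\frac{100p}{\sigma},\qquad J=\Big\lceil\frac{64000\,mp^2}{\sigma E}\Big\rceil=O(mp^2).$$
For $d=(u,v,\rho)$, let $a(d)$ be the vector with components $u_i/x_i(0)$ and $v_i/s_i(0)$, $i\notin H$. Let $f(d)$ be $W$ times the vector with the following components, where an underline denotes the minimum over the cycle:

- (a) $u_i/\underline x_i$ and $v_i/\underline s_i$, for $i\in H$;
- (b) $N\rho/\underline\mu$ and $\omega\kappa(d)/N$;
- (c) $\Phi_0'(z(l\ell/J))\,d$, for $l=1,\dots,J$.

These linear maps depend on the completed cycle and are used only in the analysis.

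Suppose that the renewals produce $d_1,\dots,d_k$ at the points $z_1,\dots,z_k$. By (10) and Step 1, $\|a(d_j)\|^2\le2$. On $d_j$, the forms (a) are bounded in absolute value by $\exp(o_i)$. The forms (b) are bounded by $2$, because $\omega\kappa(d)/N=NG'(z)d-N\rho/\mu$. The forms (c) are bounded by $2p\cdot2\sqrt3\le7p$, by (6) and (8).

We have $k\le T=O(m^2p^2)$ and $W=O(pE)$, so $\log(TW^2)=O(p)$. By (12), the sum in Lemma 3.5, for the pairs $(a(d_j),f(d_j))$, is therefore at most
$$O\Big((|H|+J)\,p+\sum_{i\in H}o_i\Big)\le C\,mp^3,$$
where $C$ depends only on $\nu$.

Assume that $k\ge Cmp^3$. Lemma 3.5 gives an index $j$ and $e\in\operatorname{span}(d_1,\dots,d_{j-1})$ such that $\Delta=d_j-e$ satisfies
$$\|a(\Delta)\|^2+\|f(\Delta)\|^2\le6.\tag{14}$$

*Step 3: the direction $e$ is admissible at $z_j$.* At every point $z$ of the cycle,
$$\|\Delta\|_z^2\le2\|a(\Delta)\|^2+\|f(\Delta)\|^2/W^2\le16.$$
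Thus $\|e\|_{z_j}\le5$. The forms (b) give
$$|G'(z_j)\Delta|\le\frac6{NW}\le\frac1{8N},$$
which, with (10), proves the second condition in (4).

For the third condition it suffices to show that $|\Phi'(z_j)\Delta|\le\sigma/4$. By (14), $\sum_{i\in H}|\Delta|_i^2\le18/W^2$. So by (8) the coordinates in $H$ contribute at most $9p/W$.

For the other coordinates, choose a point $z(l\ell/J)$ within time $\ell/J$ of $z_j$. At that point $|\Phi_0'\Delta|\le3/W$, by (14). Between the two points, (6) and (13) give
$$\Big|\frac{d}{d\xi}\,\Phi_0'(z(\xi))\Delta\Big|\le\frac{31p^2}{m}\cdot3\cdot10\cdot4=\frac{3720p^2}m.$$
Altogether,
$$|\Phi'(z_j)\Delta|\le\frac{9p+3}W+\frac{7440\,mp^2}{EJ}\le\frac\sigma{10}+\frac\sigma8<\frac\sigma4.$$

So $V$ already contained an admissible direction when the $j$-th renewal took place. This contradiction shows that $k<Cmp^3$. □

#### 3.2.3. Proof of Theorem 2.1

Each move lowers $G$ by at least $\theta/(8N)$. As long as $\mu>\mu_\infty$, Lemma 3.1(ii) bounds the total decrease of $G$ by $L\log2+1/50$. Hence the algorithm stops after $O(NL/\theta)=O(\Gamma Ep^2L)$ moves.

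**i.** Since $T\theta\ge m^2/E$ and $m^2\le\Gamma E$, there are $O(\Gamma EL/m^2)$ cycles. By Lemma 3.6, each solves $O(mp^3)$ systems. At most one more system is needed to define $\kappa$. This gives (5).

**ii.** Each renewal adds at most one dimension to $V$, so Lemma 3.6 applies.

**iii.** Let $k=O(mp^3)$ bound $\dim V$. Orthogonalizing a basis of $V$ in the local norm costs $O(nk^2)$ operations. The least norm problem associated with (4) is then solved within the same cost by examining its four possible active sets. The total is $O(\Gamma Ep^2L\cdot nm^2p^6)$, as claimed. □

### 3.3. The lower bound

At least one system is needed to change $\mu$. By decreasing $c$, we may therefore assume that $\epsilon^2n/(k+1)$ exceeds any given constant depending on $\nu$. With
$$M=4(k+2),\qquad P=\lfloor n/(2M)\rfloor-1,$$
we may thus assume that $P\ge\max\{4,\,n/(4M)\}$ and $\epsilon\sqrt P\ge10240/\nu^4$.

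#### 3.3.1. The instance

Choose $a^1,\dots,a^M\in\mathbb R^n$ with disjoint supports, called *blocks*. Each $a^l$ has two *wall* entries, equal to $1$ and $-1$. It also has $P$ entries equal to $P^{-1/2}$ and $P$ entries equal to $-P^{-1/2}$.

Let $Y$ be the span of these vectors, so that $\mathbf 1\in Y^\perp$. The optimality system of
$$\min\{\mathbf 1^Tx:\ x\in\mathbf 1+Y,\ x\ge0\}$$
is a monotone (LCP) with linear constraints $x\in\mathbf 1+Y$ and $s\in Y^\perp$. The point $z^0=(\mathbf 1,\mathbf 1,1)$ is feasible and central.

For $d\in\mathcal L$, let $\pi d\in\mathbb R^M$ be the coordinates of $u$ in the basis $(a^l)$. For $z\in\mathcal N_\nu$, put $\zeta=\pi(z-z^0)$ and $\chi_l=1-|\zeta_l|$. The wall variables of block $l$ equal $1\pm\zeta_l$, so $0<\chi_l\le1$. The other $x_i$ lie in $[1/2,3/2]$.

Given $t\in[-1,1]^M$, let $\eta_i=\epsilon t_l\operatorname{sign}(a_i^l)$ at the non-wall entries of block $l$, and let $\eta_i=0$ at all remaining entries. The solution of (2) is $\bar d+d(t)$, where $\bar d$ is the exact direction, and $d(t)$ is linear in $t$ with last component zero.

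**Lemma 3.7.** *For $z\in\mathcal N_\nu$ and $\gamma\in[0,1]$,*
$$|(\pi\bar d)_l|\le\frac{4\chi_l}\nu,\qquad|(\pi d(t))_l|\ge\frac{\epsilon\nu\sqrt P\,\chi_l^2}{10}\,|t_l|.$$
*At every wall entry, $|\bar v_i|\le5s_i/\nu$.*

*Proof.* Eliminate $v$ from (2) and use $(a^l)^Tv=(a^l)^Ts=0$. This gives
$$(\pi d)_l=\frac1{\Theta_l}\sum_i\frac{a_i^l(\gamma+\eta_i)}{x_i},\qquad\Theta_l=\sum_i\frac{(a_i^l)^2w_i}{x_i^2}\in\Big[\frac\nu{\chi_l^2},\frac{10}{\nu\chi_l^2}\Big].$$
The first two claims follow from
$$\Big|\sum_i\frac{a_i^l}{x_i}\Big|\le\frac1{\chi_l}+\frac{2|\zeta_l|}{1-\zeta_l^2/P}\le\frac4{\chi_l},\qquad\Big|\sum_i\frac{a_i^l\eta_i}{x_i}\Big|\ge\epsilon\sqrt P\,|t_l|.$$
At a wall entry, $|\bar u_i/x_i|\le4/\nu$ and $\bar v_i/s_i=\gamma/w_i-1-\bar u_i/x_i$. This gives the last claim. □

#### 3.3.2. Proof of Theorem 2.3

Consider two linear forms: $\psi_1(d)=\rho$, and the mean $\psi_2(d)$ of $v_i$ over the $2M$ wall entries. Both equal $1$ at $z^0$. Put
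$$U=V+\mathbb R(z-z^0),\qquad\Lambda=\frac{\epsilon\nu^3\sqrt{PM}}{2560},\qquad j^*=\frac{(\nu\Lambda)^2}{576M}.$$
We choose the errors so that, after $j\le j^*$ iterations, there are $f_1,f_2\in\mathbb R^M$ with
$$\psi_\alpha(e)=f_\alpha^T\pi e\quad\text{for all }e\in U,\qquad\|f_\alpha\|^2\le\frac{64j}{(\nu\Lambda)^2}\qquad(\alpha=1,2).\tag{15}$$
For such $j$ we have $\|f_\alpha\|\le1/(3\sqrt M)$. As $\|\zeta\|\le\sqrt M$, it follows that
$$|\mu-1|\le1/3,\qquad|\psi_2(z)-1|\le1/3.\tag{16}$$
Since $j^*=\Omega(\epsilon^2P)=\Omega(\epsilon^2n/(k+1))$, this will prove the theorem.

Property (15) is trivial for $j=0$. Assume that it holds for some $j\le j^*-1$. After projection, we may suppose that $f_\alpha\in\pi U$.

*Choice of the error.* Each block has a wall entry with $s_i\ge\nu\mu/\chi_l$. By (16), $\sum_l1/\chi_l\le4M/\nu$, so at least $M/2$ blocks have $\chi_l\ge\nu/8$. Consider the vectors $t\in[-1,1]^M$ that are supported on these blocks and satisfy
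$$\pi d(t)\perp\pi U,\qquad\psi_2(d(t))=0.$$
These are at most $k+2$ homogeneous linear equations. A vertex $t$ of this nonempty polytope therefore has at least $M/2-(k+2)=M/4$ components equal to $\pm1$. We return $d=\bar d+d(t)$ for such a vertex.

By Lemma 3.7,
$$\|\pi d(t)\|\ge2\Lambda,\qquad\|\pi\bar d\|\le4\sqrt M/\nu\le\Lambda.$$
Hence the component $\hat f$ of $\pi d$ orthogonal to $\pi U$ has norm at least $\Lambda$.

*Update of $f_\alpha$.* Both $\psi_\alpha$ and $f_\alpha^T\pi$ vanish on $d(t)$. By Lemma 3.7 and (16), the number $\delta_\alpha=\psi_\alpha(d)-f_\alpha^T\pi d$ satisfies
$$|\delta_\alpha|\le|\psi_\alpha(\bar d)|+\|f_\alpha\|\,\|\pi\bar d\|\le\frac{20}{3\nu}+\frac4{3\nu}=\frac8\nu.$$
Set $f_\alpha^+=f_\alpha+\delta_\alpha\hat f/\|\hat f\|^2$. Then $\psi_\alpha=(f_\alpha^+)^T\pi$ on $U+\mathbb Rd$, and orthogonality gives
$$\|f_\alpha^+\|^2\le\|f_\alpha\|^2+\frac{64}{(\nu\Lambda)^2}.$$
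Whatever the method does next, its new space $U$ is contained in $U+\mathbb Rd$. So (15) holds for $j+1$. □
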